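\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MI}{\mathcal{M}_I}
\newcommand{\tM}{\tilde{M}}
\newcommand{\tF}{\tilde{F}}

\begin{document}
\title{Ordering Dirichlet Bandits with the Same Prior for the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arm of a Dirichlet bandit yields observations from an unknown distribution $P$ with a Dirichlet process prior. The expected payoff of a pull depends on $P$ only through its mean $\theta$, and many Dirichlet process priors induce the same distribution for $\theta$. We ask which of them makes the most valuable arm. The two monotonicity theorems of Yu (2011a) point in opposite directions here, because among such priors a larger prior weight comes with a more dispersed prior mean distribution. Our main results are that, when the law of $\theta$ is held fixed, (i) the maximum expected payoff decreases in the prior weight, for every competing arm and every discount sequence; (ii) observations under a lighter prior can be converted, one at a time and without knowledge of $\theta$, into observations under a heavier one. The first result implies Yu's prior weight theorem and strengthens it: the lighter arm remains at least as valuable after its prior mean distribution is contracted, and no further contraction is possible. The proof combines a tangent inequality for Dirichlet value functions with the interlacing zeros of a random Stieltjes transform.

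{\bf Keywords:} comparison of experiments; convex order; Dirichlet bandits; Dirichlet means; Gittins index; Markov--Krein transform.

{\bf MSC 2020:} Primary 62L05, 62C10; Secondary 62B15, 60E15, 60G57.
\end{abstract}

\section{Introduction}
In a bandit problem each observation is both a payoff and a source of information about later payoffs (Berry and Fristedt 1985). We work with the Dirichlet bandit of Clayton and Berry (1985) and Chattopadhyay (1994). Arm $i$, $i=1,2$, produces independent draws from a distribution $P_i$ on $\mathbf{R}$, and $P_1, P_2$ are independent Dirichlet processes, $P_i\sim{\rm DP}(\alpha_i)$ (Ferguson 1973). One arm is pulled at each of $n$ stages, the choice being based on what has been seen so far. The observation at stage $k$ is discounted by $a_k\geq 0$. We write $A_n=(a_1,\ldots,a_n)$, and $W(\alpha_1,\alpha_2;A_n)$ for the {\it value}, that is, the largest expected discounted total that a strategy can achieve. Every Dirichlet parameter $\alpha$ in this paper is a finite nonnull measure with a finite first moment. If $\alpha=MF$ with $F$ a probability distribution, then $M$ is the {\it prior weight} and $F$ the {\it prior mean distribution}.

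Yu (2011a) proved that the value increases when $F$ increases in the increasing convex order with $M$ fixed, and decreases when $M$ increases with $F$ fixed. The second theorem settled a conjecture of Clayton and Berry (1985) and extended the Bernoulli result of Gittins and Wang (1992). Parallel results for exponential families are in Yu (2011b). The usual explanation is that a heavier prior leaves less to be learned. Indeed, let $\LL(\alpha)$ denote the law of the unknown mean
$$\theta=\int x\,P(dx),\qquad P\sim{\rm DP}(\alpha).$$
Then $\LL(MF)$ decreases in the convex order as $M$ increases (Letac and Piccioni 2014, Theorem 1.1).

This explanation is silent when two priors leave exactly the same amount to be learned about $\theta$, that is, when
\begin{equation}
\label{same}
\LL(MF)=\LL(\tM\tF),\qquad 0<M<\tM.
\end{equation}
Such pairs are plentiful. For an elementary example, take a distribution $G$ and put $F=\LL(G)$. Then $\LL(MF+G)=\LL(MF)$ for every $M$, since both are the law of $(1-B)\theta+B\xi$ for independent $\theta\sim\LL(MF)$, $\xi\sim F$ and $B\sim{\rm Beta}(1,M)$. In fact (\ref{same}) can be solved for $F$ whatever $\tF$, $\tM$ and $M<\tM$ may be (Proposition~\ref{exist}). An experimenter who has a Dirichlet process prior expressing the desired beliefs about $\theta$ therefore has a continuum of them. Are the corresponding arms ordered?

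The known theorems do not decide this. Under (\ref{same}) the distribution $\tF$ is more dispersed than $F$, so the first theorem of Yu (2011a) favors the heavier prior and the second favors the lighter one. We show that the lighter prior always wins (Theorem~\ref{main}). This gives a form of the prior weight theorem that cannot be improved by contracting the prior mean distribution any further (Corollary~\ref{sharp}). We also show that the lighter arm can imitate the heavier one sequentially, keeping the same $\theta$ (Theorem~\ref{imitate}). The ordering thus extends to sequential testing, estimation and selection problems concerning $\theta$. The equality in (\ref{same}) matters: an arm with a smaller weight and a {\it more dispersed} $\theta$ can be strictly less valuable (Remark 2).

We have not found this comparison in the literature. Its nearest parametric relative is Lemma 1 of Yao (2006): for a normal arm with a fixed prior on the mean, the Gittins index decreases in the sampling variance. In that model one experiment is obtained from the other by adding independent noise. In ours a similarly direct device, randomized rounding, is available when $\tF$ has two support points, but we know of none in general. Nonparametric priors with a prescribed law for the mean are constructed by Hill and Monticino (1998) and by Gaffi, Lijoi and Pr\"unster (2025). The map $F\mapsto\LL(MF)$ is the Markov--Krein transform (Kerov 1998; Lijoi and Pr\"unster 2009), which also arises for random matrices at high temperature (Mergny and Potters 2021). For bounded support, the existence part of Proposition~\ref{exist} is essentially the limit theorem for projections of Benaych-Georges, Cuenca and Gorin (2021, Sections 3.4 and 4.5). The random interlacing zeros behind such projections go back to Dixon (1905) and Anderson (1991). We use them to differentiate the dynamic programming recursion along a family of priors satisfying (\ref{same}).

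For distributions with finite means, $F\leq_{\rm cx}G$ (respectively, $F\leq_{\rm icx}G$) means that $\int g\,dF\leq\int g\,dG$ for all convex (respectively, increasing convex) $g$; see Shaked and Shanthikumar (2007). We let $d(F,G)$ be the minimum of $E|X-Y|$ over couplings of $X\sim F$ and $Y\sim G$. A uniformly integrable sequence of distributions has a subsequence converging in $d$, and $\leq_{\rm cx}$ is preserved under such limits. Expectation under ${\rm DP}(\alpha)$ is written $E_\alpha$, and $\delta_x$ is the unit mass at $x$. Monotonicity is meant in the weak sense.

\section{Priors with a common law of the mean}
We need two standard facts. The first is the identity of Cifarelli and Regazzini (1990); see also Letac and Piccioni (2014, Proposition 3.1). If $\alpha$ has weight $M$, then
\begin{equation}
\label{CR}
E_\alpha(1-t\theta)^{-M}=\exp\left\{-\int\log(1-tx)\,\alpha(dx)\right\}
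\end{equation}
for purely imaginary $t$. If $\alpha$ has bounded support, this extends analytically to all small complex $t$. The second is the representation of Sethuraman (1994), $\theta=\sum_j p_j\xi_j$, in which the $\xi_j$ are independent draws from $F$ and $(p_j)$ is an independent random probability vector whose law depends only on $M$. Coupling the $\xi_j$ gives
\begin{equation}
\label{contr}
d(\LL(MF),\LL(MG))\leq d(F,G).
\end{equation}

\begin{proposition}
\label{exist}
Let $0<M<\tM$ and let $\tF$ have a finite mean. Exactly one distribution $F$ with a finite mean satisfies (\ref{same}), and $F\leq_{\rm cx}\tF$.
\end{proposition}

To prove this, and for later use, we compute derivatives with respect to the weight when the law of $\theta$ is held fixed. Fix a nondegenerate compact interval $I$ and let $\MI$ be the set of finite nonnull measures on $I$. Put $m_k(\alpha)=\int x^k\alpha(dx)$, so that $m_0$ is the weight. Let $\mathcal{P}$ consist of the functions $V(\alpha)=p(m_0,\ldots,m_N)$, where $N$ is arbitrary and $p$ is a polynomial in $m_1,\ldots,m_N$ whose coefficients are smooth functions of $m_0>0$. For such $V$ define
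$$\nabla V(\alpha;y)=\sum_{k=0}^N\frac{\partial p}{\partial m_k}\,y^k,\qquad V'(\alpha;y)=\frac{\partial}{\partial y}\nabla V(\alpha;y).$$
The derivative of $V$ in the direction of a signed measure $\sigma$ is $\int\nabla V(\alpha;y)\,\sigma(dy)$.

Let $e_k(\alpha)=E_\alpha\theta^k$ and $(m)_k=m(m+1)\cdots(m+k-1)$. Expanding (\ref{CR}) gives
\begin{equation}
\label{gen}
\sum_{k\geq0}\frac{(m_0)_k}{k!}\,e_kt^k=\exp\left\{\sum_{k\geq1}\frac{m_kt^k}{k}\right\}.
\end{equation}
Hence $e_k\in\mathcal{P}$, and for $k\geq 1$ it equals $(k-1)!\,m_k/(m_0)_k$ plus a function of $m_0,\ldots,m_{k-1}$. The change of coordinates $(m_0,m_1,\ldots,m_N)\mapsto(m_0,e_1,\ldots,e_N)$ is therefore a diffeomorphism of $(0,\infty)\times\mathbf{R}^N$. We write $DV$ for the partial derivative of $V$ with respect to $m_0$ {\it with $e_1,\ldots,e_N$ held fixed}.

Now suppose $\alpha=MF=\sum_{i=1}^s c_i\delta_{x_i}\in\MI$, with $c_i>0$ and $x_1<\cdots<x_s$. Let $w\sim{\rm Dirichlet}(c_1,\ldots,c_s)$, so that $\theta=\sum_i w_ix_i$. The function $\sum_i w_i/(z-x_i)$ has one zero $r_j$ in each interval $(x_j,x_{j+1})$, and thus
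\begin{equation}
\label{zeros}
\sum_{i=1}^s\frac{w_i}{z-x_i}=\frac{\prod_{j=1}^{s-1}(z-r_j)}{\prod_{i=1}^s(z-x_i)}.
\end{equation}
Define a signed measure of total mass one, and nonnegative random weights, by
$$\tau_\alpha=\sum_{i=1}^s\delta_{x_i}-E\sum_{j=1}^{s-1}\delta_{r_j},\qquad
q_{ij}=\frac{w_i(r_j-x_i)^{-2}}{\sum_k w_k(r_j-x_k)^{-2}}.$$
If $s=1$, sums over $j$ are empty.

\begin{lemma}
\label{roots}
Let $\alpha$ be as above, let $V\in\mathcal{P}$, and let $g$ be a polynomial. Then
\begin{align}
\label{r1}
DV(\alpha)&=\int\nabla V(\alpha;y)\,\tau_\alpha(dy),\\
\label{r2}
\int g\,d(\tau_\alpha-F)&=E\sum_{i,j}q_{ij}\,[g(x_i)-g(r_j)],\\
\label{r3}
c_i\int g\,d(\tau_\alpha-\tau_{\alpha+\delta_{x_i}})&=E\sum_j q_{ij}\,(r_j-x_i)\,g'(r_j),\qquad i=1,\ldots,s.
\end{align}
If $g$ is convex on $I$, then (\ref{r2}) is nonnegative.
\end{lemma}

\begin{proof}
Write $w_i=\Gamma_i/\sum_k\Gamma_k$, where the $\Gamma_i$ are independent gamma variables with shapes $c_i$ and unit scale. Recall that $w$ is independent of $\sum_k\Gamma_k$.

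For (\ref{r1}), take $t$ real and small, and put $h_i=1-tx_i>0$. For a continuous function $f$ on the simplex, we evaluate $E[f(w)\exp\{-\sum_i\Gamma_i(h_i-1)\}]$ in two ways, by integrating out $\sum_k\Gamma_k$ and by rescaling each $\Gamma_i$. The result is
$$E\left[f(w)\Big(\sum_i w_ih_i\Big)^{-M}\right]=Ef(w^*)\prod_i h_i^{-c_i},\qquad w_i^*=\frac{w_i/h_i}{\sum_k w_k/h_k}.$$
Take $f=1$ and $f(w)=\log\sum_i w_ih_i$, noting that $\sum_i w_ih_i=1-t\theta$ and $\sum_i w_i^*h_i=1/\sum_i(w_i/h_i)$. We obtain
$$\left.\frac{\partial}{\partial c}\log E_\alpha(1-t\theta)^{-c}\right|_{c=M}
=E\log\sum_i\frac{w_i}{1-tx_i}=-\int\log(1-ty)\,\tau_\alpha(dy),$$
where the last step is (\ref{zeros}) with $z=1/t$. By (\ref{gen}), the left side has the Taylor series $\sum_{k\geq1}Dm_k(\alpha)\,t^k/k$. Hence $Dm_k(\alpha)=\int y^k\tau_\alpha(dy)$ for $k\geq1$. This also holds for $k=0$, and (\ref{r1}) follows by the chain rule.

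For (\ref{r2}), consider the $s$ vectors
$$v_0=(\sqrt{w_i})_{i=1}^s,\qquad v_j=\left(\frac{\sqrt{w_i}}{r_j-x_i}\right)_{i=1}^s,\quad j=1,\ldots,s-1.$$
Since the $r_j$ are zeros of (\ref{zeros}), we have $v_0\cdot v_j=0$. Partial fractions then give $v_j\cdot v_l=0$ for $1\leq j<l$. After normalization these vectors are the columns of an orthogonal matrix, whose rows also have unit length. Consequently
$$\sum_i q_{ij}=1,\qquad \sum_j q_{ij}=1-w_i.$$
Together with $Ew_i=c_i/M$, this proves (\ref{r2}). Moreover $\sum_i q_{ij}(r_j-x_i)$ is a multiple of $v_0\cdot v_j$, so $r_j=\sum_i q_{ij}x_i$. Jensen's inequality gives the assertion about convex $g$.

For (\ref{r3}), implicit differentiation of $\sum_k\Gamma_k/(r_j-x_k)=0$ yields
$$\Gamma_i\,\frac{\partial r_j}{\partial\Gamma_i}=q_{ij}(r_j-x_i).$$
Put $Z=\sum_j g(r_j)$. Both $Z$ and $\Gamma_i\,\partial Z/\partial\Gamma_i$ are bounded, so integration by parts against the gamma density gives
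$$E[(\Gamma_i-c_i)Z]=E\left[\Gamma_i\frac{\partial Z}{\partial\Gamma_i}\right]=E\sum_j q_{ij}(r_j-x_i)g'(r_j).$$
Weighting by $\Gamma_i/c_i$ raises the $i$th shape parameter by one. The left side is therefore $c_i(E_{\alpha+\delta_{x_i}}Z-E_\alpha Z)$, which is the left side of (\ref{r3}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
By taking the logarithmic derivative of (\ref{CR}), we see that $M$ and $\LL(MF)$ determine $\int(1-tx)^{-1}F(dx)$ for imaginary $t$. They therefore determine the Stieltjes transform of $F$, which proves uniqueness.

(i) Suppose $\tF$ is supported in $I$. We use an invariance argument of the type due to Nagumo (1942). Fix $N$. Let $K\subset\mathbf{R}^{N+1}$ consist of the vectors $(m_0,e_1,\ldots,e_N)$ of all $\alpha\in\MI$, together with the half-space $\{m_0\leq0\}$. This set is closed, by weak compactness of measures on $I$ with bounded mass. Let $u=(1,0,\ldots,0)$. We claim that
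\begin{equation}
\label{tangentK}
{\rm dist}(z-\epsilon u,K)=o(\epsilon)\quad\text{as }\epsilon\downarrow0,\qquad z\in K.
\end{equation}
This is clear on the half-space. Any other $z\in K$ comes from a finitely supported $\alpha=\sum_i c_i\delta_{x_i}$, because Carath\'eodory's theorem lets us match $m_0,\ldots,m_N$ with such a measure. For $0<\epsilon<\min_i c_i$ we have $\alpha-\epsilon\tau_\alpha\in\MI$. By (\ref{r1}), applied to $m_0,e_1,\ldots,e_N$, this measure has coordinates $z-\epsilon u+o(\epsilon)$. Thus (\ref{tangentK}) holds.

Fix $z\in K$ and put $f(b)={\rm dist}(z-bu,K)$ for $b\geq0$. Applying (\ref{tangentK}) at a point of $K$ nearest to $z-bu$ gives $f(b+\epsilon)\leq f(b)+o(\epsilon)$. A continuous function with nonpositive upper right derivative everywhere is decreasing. Since $f(0)=0$, it follows that $f\equiv0$.

Take $z$ to be the vector of $\tM\tF$. For each $c\in(0,\tM]$ and each $N$, we have found a measure in $\MI$ with weight $c$ and the same $e_1,\ldots,e_N$ as $\tM\tF$. A weak limit point $\alpha_c$, as $N\to\infty$, matches every $e_k$. Since $\theta\in I$, we get $\LL(\alpha_c)=\LL(\tM\tF)$, and $F=\alpha_M/M$ solves (\ref{same}).

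For $V\in\mathcal{P}$, the function $c\mapsto V(\alpha_c)$ has derivative $DV(\alpha_c)$. This derivative depends on only finitely many moments, so it is also the value of $DV$ at some finitely supported measure. Hence
\begin{equation}
\label{crit}
DV\leq0\ \text{at all finitely supported }\alpha\in\MI\quad\Longrightarrow\quad V(MF)\geq V(\tM\tF).
\end{equation}
Take $V(\alpha)=-m_0^{-1}\int g\,d\alpha$, with $g$ a polynomial convex on $I$. By Lemma~\ref{roots},
$$DV(\alpha)=-m_0^{-1}\int g\,d(\tau_\alpha-\alpha/m_0)\leq0.$$
Thus $\int g\,dF\leq\int g\,d\tF$. Bernstein approximation preserves convexity, so $F\leq_{\rm cx}\tF$.

(ii) For general $\tF$, let $X\sim\tF$ and let $\tF_k$ be the law of $E(X|\mathcal{G}_k)$, where the finite $\sigma$-fields $\mathcal{G}_k$ increase and generate $\sigma(X)$. Then $\tF_k\leq_{\rm cx}\tF$ and $d(\tF_k,\tF)\to0$. Part (i) gives $F_k\leq_{\rm cx}\tF_k$ with $\LL(MF_k)=\LL(\tM\tF_k)$. Being dominated by $\tF$ in the convex order, the $F_k$ are uniformly integrable. A subsequence converges in $d$ to some $F\leq_{\rm cx}\tF$, and (\ref{contr}) yields (\ref{same}).
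\end{proof}

\section{Monotonicity at a fixed law of the mean}
Theorem~\ref{main} says that, of two Dirichlet arms about whose means we hold identical beliefs, the one with the smaller prior weight is the more valuable.

\begin{theorem}
\label{main}
If (\ref{same}) holds, then for every $\alpha_2$ and every discount sequence $A_n$,
$$W(MF,\alpha_2;A_n)\geq W(\tM\tF,\alpha_2;A_n).$$
\end{theorem}

Suppose arm 2 pays a known constant $\lambda$. Call $A_n$ regular if its tail sums $b_j=\sum_{i\geq j}a_i$ satisfy $b_{j+1}^2\geq b_jb_{j+2}$. For regular $A_n$ with $a_1>0$, starting with arm 1 is optimal exactly when $\lambda$ is at most a break-even value $\Lambda(\alpha;A_n)$. This value is the least $\lambda$ for which $W(\alpha,\delta_\lambda;A_n)\leq\lambda\sum_i a_i$ (Yu 2011a, Lemma 2). The next result is therefore immediate.

\begin{corollary}
\label{index}
If (\ref{same}) holds and $A_n$ is regular with $a_1>0$, then $\Lambda(MF;A_n)\geq\Lambda(\tM\tF;A_n)$.
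\end{corollary}

Theorem~\ref{main} also measures how much dispersion may be given up in return for a smaller weight.

\begin{corollary}
\label{sharp}
Let $0<M<\tM$, let $\tF$ and $G$ have finite means, and let $F$ be given by Proposition~\ref{exist}. If $F\leq_{\rm icx}G$, then for all $\alpha_2$ and $A_n$,
\begin{equation}
\label{trade}
W(MG,\alpha_2;A_n)\geq W(\tM\tF,\alpha_2;A_n).
\end{equation}
If $G\leq_{\rm icx}F$ and $G\neq F$, then (\ref{trade}) fails for some $\alpha_2=\delta_\lambda$ and $A_n=(1,\ldots,1)$.
\end{corollary}

Since $F\leq_{\rm cx}\tF$, the choice $G=\tF$ recovers Theorem 2 of Yu (2011a). The improvement can be large. If $\tF$ has a finite variance, then the formula ${\rm Var}(\theta)={\rm Var}(F)/(M+1)$ shows that
$${\rm Var}(F)=\frac{M+1}{\tM+1}\,{\rm Var}(\tF).$$

\begin{proof}[Proof of Corollary \ref{sharp}]
Theorem 1 of Yu (2011a) states that $W(MG,\alpha_2;A_n)$ is increasing in $G$ with respect to $\leq_{\rm icx}$. With Theorem~\ref{main}, this gives the first assertion. For the second, we use
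$$\lim_{n\to\infty}n^{-1}W(\alpha,\delta_\lambda;(1,\ldots,1))=E_\alpha\max(\theta,\lambda).$$
The upper bound follows by revealing $\theta$. For the lower bound, pull arm 1 for $k$ stages and then keep the arm with the larger posterior mean. Let $n\to\infty$ and then $k\to\infty$, noting that the posterior mean converges to $\theta$ in $L^1$.

If $G\leq_{\rm icx}F$, it follows that
$$E_{MG}\max(\theta,\lambda)\leq E_{MF}\max(\theta,\lambda)=E_{\tM\tF}\max(\theta,\lambda).$$
Equality for all $\lambda$ would imply $\LL(MG)=\LL(MF)$, and hence $G=F$ by uniqueness. So the inequality is strict for some $\lambda$, and for this $\lambda$ (\ref{trade}) fails when $n$ is large.
\end{proof}

We turn to the proof of Theorem~\ref{main}. An observation $x$ changes the Dirichlet parameter from $\alpha$ to $\alpha+\delta_x$. The effect of one observation on a function $V$ of the parameter is thus described by
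$$TV(\alpha)=\frac{1}{\alpha(\mathbf{R})}\int V(\alpha+\delta_x)\,\alpha(dx).$$
Let $A_n^1=(a_2,\ldots,a_n)$, and let $F_i$ be the prior mean distribution of arm $i$, with mean $\mu_i$. Backward induction gives
\begin{align}
\nonumber
W(\alpha_1,\alpha_2;A_n)=\max\Big\{&a_1\mu_1+\int W(\alpha_1+\delta_x,\alpha_2;A_n^1)\,F_1(dx),\\
\label{bellman}
&a_1\mu_2+\int W(\alpha_1,\alpha_2+\delta_y;A_n^1)\,F_2(dy)\Big\},
\end{align}
with $W=0$ when no stages remain.

It is convenient to treat all recursions of this kind together. Let $\mathcal{V}$ be the smallest class of functions of $\alpha$ that contains $E_\alpha\phi(\theta)$ for every Lipschitz $\phi$, and is closed under sums, multiplication by nonnegative constants, maxima of two functions, and $T$. No convexity or monotonicity is required of $\phi$.

\begin{proposition}
\label{general}
If (\ref{same}) holds, then $V(MF)\geq V(\tM\tF)$ for every $V\in\mathcal{V}$.
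\end{proposition}

The following continuity property reduces the problem to bounded support.

\begin{lemma}
\label{lip}
Every $V\in\mathcal{V}$ is finite, and there is a constant $C$ such that $|V(MF)-V(MG)|\leq C\,d(F,G)$ for all $M,F,G$. The value $W$ has the same property in each of $\alpha_1$ and $\alpha_2$, with $C=\sum_i a_i$.
\end{lemma}

\begin{proof}
For $E_\alpha\phi(\theta)$ use (\ref{contr}). The property is clearly preserved by sums, multiples and maxima. Suppose it holds for $V$. Then
$$|V(MF+\delta_x)-V(MG+\delta_y)|\leq C\,\frac{M\,d(F,G)+|x-y|}{M+1}.$$
In particular $V(MF+\delta_x)$ is Lipschitz in $x$, so $TV$ is well defined. Averaging over an optimal coupling of $F$ and $G$ gives the property for $TV$, with the same $C$. The assertion about $W$ follows in the same way from (\ref{bellman}), by induction on $n$.
\end{proof}

In view of (\ref{crit}), we would like $T$ to preserve the inequality $DV\leq0$. This requires a second inequality to be carried through the induction. For $V\in\mathcal{P}$, $\alpha\in\MI$ and $x,y\in I$, define
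\begin{equation}
\label{Rdef}
R_V(\alpha;x,y)=V(\alpha+\delta_y)-V(\alpha+\delta_x)-(y-x)\,V'(\alpha+\delta_x;y).
\end{equation}
The inequality we need is $R_V\geq0$. It resembles the tangent line inequality for the function $x\mapsto V(\alpha+\delta_x)$, whose convexity is used by Yu (2011a). The slope of that function, however, is $V'(\alpha+\delta_x;x)$. In (\ref{Rdef}) the slope is taken at the old measure and the {\it new} location $y$. Lemma~\ref{key} is the main step: the remainder $R_V$ propagates under $T$, and it accounts exactly for the failure of $D$ and $T$ to commute.

\begin{lemma}
\label{key}
If $V\in\mathcal{P}$, then $TV\in\mathcal{P}$. For $\alpha\in\MI$ with weight $M$, and $x,y\in I$,
\begin{equation}
\label{key1}
R_{TV}(\alpha;x,y)=\frac{1}{M+1}\int R_V(\alpha+\delta_z;x,y)\,(\alpha+\delta_x+\delta_y)(dz).
\end{equation}
If $\alpha$ is finitely supported then, in the notation of Lemma~\ref{roots},
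\begin{equation}
\label{key2}
D(TV)(\alpha)=T(DV)(\alpha)-\frac1M\,E\sum_{i,j}q_{ij}\,R_V(\alpha;x_i,r_j).
\end{equation}
\end{lemma}

\begin{proof}
The function $V(\alpha+\delta_z)$ is a polynomial in $z$ with coefficients in $\mathcal{P}$. Integration against $\alpha/m_0$ replaces $z^k$ by $m_k/m_0$, so $TV\in\mathcal{P}$. Differentiating $TV$ in the direction $\delta_y$ gives
\begin{equation}
\label{gradT}
M\,\nabla(TV)(\alpha;y)=V(\alpha+\delta_y)-TV(\alpha)+\int\nabla V(\alpha+\delta_z;y)\,\alpha(dz).
\end{equation}
Differentiate this in $y$, and then replace $\alpha$ by $\alpha+\delta_x$. Since the derivative of $V(\alpha+\delta_y)$ in $y$ is $V'(\alpha+\delta_y;y)$, we get
\begin{equation}
\label{slopeT}
(M+1)\,(TV)'(\alpha+\delta_x;y)=\int V'(\alpha+\delta_z+\delta_x;y)\,(\alpha+\delta_x+\delta_y)(dz).
\end{equation}
We also have
\begin{align*}
(M+1)&\left[TV(\alpha+\delta_y)-TV(\alpha+\delta_x)\right]\\
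&=\int\left[V(\alpha+\delta_z+\delta_y)-V(\alpha+\delta_z+\delta_x)\right](\alpha+\delta_x+\delta_y)(dz),
\end{align*}
because the contributions of $\delta_x$ and $\delta_y$ on the right add up to $V(\alpha+2\delta_y)-V(\alpha+2\delta_x)$. Subtracting $y-x$ times (\ref{slopeT}) proves (\ref{key1}).

Now let $\alpha=MF=\sum_i c_i\delta_{x_i}$, and put
$$g(y)=V(\alpha+\delta_y),\qquad g_i(y)=\nabla V(\alpha+\delta_{x_i};y).$$
Then $TV(\alpha)=\int g\,dF$. Integrating (\ref{gradT}) against $\tau_\alpha$, which has total mass one, and using (\ref{r1}), we obtain
$$M\,D(TV)(\alpha)=\int g\,d(\tau_\alpha-F)+\sum_i c_i\int g_i\,d\tau_\alpha.$$
Applying (\ref{r1}) at each $\alpha+\delta_{x_i}$ gives
$$M\,T(DV)(\alpha)=\sum_i c_i\int g_i\,d\tau_{\alpha+\delta_{x_i}}.$$
By (\ref{r2}) and (\ref{r3}), the first of these expressions minus the second is
$$E\sum_{i,j}q_{ij}\left[g(x_i)-g(r_j)+(r_j-x_i)\,g_i'(r_j)\right].$$
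The quantity in brackets is $-R_V(\alpha;x_i,r_j)$, which proves (\ref{key2}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
(i) Suppose $\tF$ is supported in $I$. Then so is $F$, by the proof of Proposition~\ref{exist}. Let $\mathcal{C}$ be the set of $V\in\mathcal{P}$ that are bounded on $\MI$ and satisfy
\begin{align*}
R_V(\alpha;x,y)&\geq0\quad\text{for all }\alpha\in\MI\text{ and }x,y\in I,\\
DV(\alpha)&\leq0\quad\text{for all finitely supported }\alpha\in\MI.
\end{align*}
By (\ref{crit}), the desired inequality holds for $V\in\mathcal{C}$. It suffices to show that each member of $\mathcal{V}$ is a uniform limit on $\MI$ of members of $\mathcal{C}$. We follow the definition of $\mathcal{V}$.

First, $De_k=0$ by definition. To compute $R_{e_k}$, let $H(\alpha)$ denote the power series in $t$ in (\ref{gen}). Coefficient by coefficient, for any $\beta\in\MI$,
$$H(\beta+\delta_y)=\frac{H(\beta)}{1-ty},\qquad H'(\beta;y)=\frac{tH(\beta)}{1-ty}.$$
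Therefore
$$H(\alpha+\delta_y)-H(\alpha+\delta_x)=\frac{t(y-x)H(\alpha)}{(1-tx)(1-ty)}=(y-x)\,H'(\alpha+\delta_x;y).$$
The measures $\alpha+\delta_x$ and $\alpha+\delta_y$ have equal weights, and the operation $V\mapsto V'$ involves no derivative in $m_0$. So the factor $(m_0)_k/k!$ cancels from the coefficient of $t^k$, leaving $R_{e_k}=0$. Hence $E_\alpha\phi(\theta)$ belongs to $\mathcal{C}$ for every polynomial $\phi$. For Lipschitz $\phi$, approximate $\phi$ uniformly on $I$ by polynomials.

Second, $\mathcal{C}$ is closed under sums and nonnegative multiples, and by Lemma~\ref{key} it is closed under $T$. These operations are continuous in the supremum norm on $\MI$.

It remains to approximate $\max(V_1,V_2)$ for $V_1,V_2\in\mathcal{C}$. Choose $L>\sup|V_1-V_2|$, and let $B$ be a Bernstein polynomial of $v\mapsto\max(v,0)$ on $[-L,L]$. On this interval $B$ is convex and $0\leq B'\leq1$. The function $V=V_2+B(V_1-V_2)$ is a bounded member of $\mathcal{P}$. Put $\rho=B'(V_1-V_2)$, a function on $\MI$ with values in $[0,1]$. The chain rule gives
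$$DV=\rho\,DV_1+(1-\rho)\,DV_2,\qquad V'=\rho\,V_1'+(1-\rho)\,V_2'.$$
By the convexity of $B$,
$$R_V(\alpha;x,y)\geq\rho(\alpha+\delta_x)\,R_{V_1}(\alpha;x,y)+[1-\rho(\alpha+\delta_x)]\,R_{V_2}(\alpha;x,y)\geq0.$$
Thus $V\in\mathcal{C}$. As the degree of $B$ increases, $V$ tends uniformly to $\max(V_1,V_2)$. Since taking maxima is also continuous in the supremum norm, part (i) is complete.

(ii) For general $\tF$, take $\tF_k$ and $F_k$ from part (ii) of the proof of Proposition~\ref{exist}. Along a subsequence they converge in $d$ to $\tF$ and, by uniqueness, to $F$. By part (i), $V(MF_k)\geq V(\tM\tF_k)$. Lemma~\ref{lip} allows us to pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The class $\mathcal{V}$ contains the constants and $\mu_1=E_{\alpha_1}\theta$. If $\alpha_2$ has finite support, then the second integral in (\ref{bellman}) is a finite sum. By induction on $n$, we have $W(\,\cdot\,,\alpha_2;A_n)\in\mathcal{V}$ for all such $\alpha_2$, and Proposition~\ref{general} applies. For general $\alpha_2$, approximate $F_2$ in $d$ by finitely supported distributions and use Lemma~\ref{lip}.
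\end{proof}

{\bf Remark 1.} The proof is the same with any finite number of competing Dirichlet arms. It also covers summable infinite discount sequences, since discarding the stages after $n$ changes the value by at most $\sum_{k>n}a_k\sum_i\int|x|\,dF_i$. In particular, Corollary~\ref{index} holds for the Gittins index under geometric discounting.

\medskip
{\bf Remark 2.} One cannot replace (\ref{same}) by $M<\tM$ and $\LL(\tM\tF)\leq_{\rm cx}\LL(MF)$. Take $M=1$ with $F$ the arcsine law on $[-3/2,3/2]$, and $\tM=21/20$ with $\tF=(\delta_{-1}+\delta_1)/2$. At weight one, $\LL(F)$ is the semicircle law on $[-3/2,3/2]$ and $\LL(\tF)$ is the arcsine law on $[-1,1]$ (Letac and Piccioni 2014, Section 2). Under both laws $E|\theta|=2/\pi$. The first density of $|\theta|$ minus the second starts positive, decreases to $-\infty$ on $(0,1)$, and is positive on $(1,3/2)$. This sign pattern gives the convex order for $|\theta|$, and by symmetry for $\theta$. Hence
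$$\LL(\tM\tF)\leq_{\rm cx}\LL(\tF)\leq_{\rm cx}\LL(MF).$$
However, for a centered distribution $G$, (\ref{bellman}) gives $W(cG,\delta_0;(1,1))=\int|x|\,dG/(2c+2)$. This equals $3/(4\pi)<0.239$ for the lighter arm and $10/41>0.243$ for the heavier one.

\section{Sequential comparison of the two experiments}
Because $\phi$ is not required to be convex, Proposition~\ref{general} compares the two priors as experiments about $\theta$. Theorem~\ref{imitate} says that the heavier prior amounts to observing the lighter one through noise. Its derivation from Proposition~\ref{general} is a separation argument in the manner of Blackwell (1953); see Greenshtein (1996) for the comparison of sequential experiments in general.

\begin{theorem}
\label{imitate}
Suppose (\ref{same}) holds. Let $P\sim{\rm DP}(MF)$ have mean $\theta$, and let $X_1,\ldots,X_n$ be a sample from $P$. One can construct $Y_1,\ldots,Y_n$ jointly with $(\theta,X_1,\ldots,X_n)$ so that
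\begin{itemize}
\item[(a)] for each $k$, the vector $(Y_1,\ldots,Y_k)$ is conditionally independent of $(\theta,X_{k+1},\ldots,X_n)$ given $X_1,\ldots,X_k$;
\item[(b)] $(\theta,Y_1,\ldots,Y_n)$ has the joint law of the mean of $\tilde P\sim{\rm DP}(\tM\tF)$ and a sample of size $n$ from $\tilde P$.
\end{itemize}
\end{theorem}

By (a), each $Y_k$ can be generated from $X_1,\ldots,X_k$ and $Y_1,\ldots,Y_{k-1}$ by independent randomization.

\begin{proof}
For the moment allow the $Y_k$ to take values in $\overline{\mathbf{R}}=[-\infty,\infty]$. Let $\mathcal{Q}$ be the set of laws of $(\theta,X,Y)$ that have the given marginal for $(\theta,X)$ and satisfy (a). Condition (a) says that
$$E\left[g(Y_1,\ldots,Y_k)\left\{f(\theta,X)-E(f(\theta,X)|X_1,\ldots,X_k)\right\}\right]=0$$
for all $k$, all continuous $g$ on $\overline{\mathbf{R}}^k$, and all bounded measurable $f$. The function in braces is determined by the fixed marginal, and can be approximated in $L^1$ of that marginal by bounded continuous functions. These constraints are therefore linear and preserved under weak limits. As $\mathcal{Q}$ is also tight, it is convex and weakly compact. So is the set $\mathcal{Q}'$ of the corresponding laws of $(\theta,Y)$ on $\overline{\mathbf{R}}^{n+1}$.

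Let $\nu$ be the law described in (b), and suppose $\nu\notin\mathcal{Q}'$. By separation there is a continuous function $U$ on $\overline{\mathbf{R}}^{n+1}$ with
$$\int U\,d\nu>u^*\equiv\sup_{Q\in\mathcal{Q}'}\int U\,dQ.$$
By the Stone--Weierstrass theorem we may take $U$ to be a polynomial in the arctangents of its arguments, and hence Lipschitz in $\theta$. By uniform continuity, there are a finite set $S\subset\mathbf{R}$ and a measurable rounding map $\pi:\mathbf{R}\to S$ such that
\begin{equation}
\label{sep}
\int U(\theta,\pi(y_1),\ldots,\pi(y_n))\,d\nu>u^*.
\end{equation}

Consider the problem of announcing $y_k\in S$ after the $k$th observation, $k=1,\ldots,n$, so as to maximize the expectation of $U(\theta,y_1,\ldots,y_n)$. Under ${\rm DP}(\alpha)$ its value is $V_\emptyset(\alpha)$, where
$$V_{y_1,\ldots,y_n}(\alpha)=E_\alpha U(\theta,y_1,\ldots,y_n),\qquad
V_{y_1,\ldots,y_{k-1}}=T\Big(\max_{y_k\in S}V_{y_1,\ldots,y_k}\Big).$$
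Thus $V_\emptyset\in\mathcal{V}$. Rounding each observation is one possible rule, so $V_\emptyset(\tM\tF)>u^*$ by (\ref{sep}). Under ${\rm DP}(MF)$ every rule produces a law in $\mathcal{Q}'$, so $V_\emptyset(MF)\leq u^*$. This contradicts Proposition~\ref{general}. Hence $\nu\in\mathcal{Q}'$, as required.
\end{proof}

{\bf Remark 3.} If $0<{\rm Var}(\theta)<\infty$, then the imitation cannot be reversed for any $n\geq1$. Indeed, the Bayes risk for estimating $\theta$ from $n$ observations under squared error is ${\rm Var}(\theta)\,M/(M+n)$, which strictly increases in $M$ when the law of $\theta$ is fixed. Our proof of Theorem~\ref{imitate} establishes existence only, and it would be interesting to have an explicit form for the randomization.

\end{document}
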